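\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\renewcommand\theenumi{(\alph{enumi})}
\renewcommand\labelenumi{\theenumi}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hw}{\widehat w}
\newcommand{\one}{\mathbf 1}
\newcommand{\W}{\mathcal W}
\newcommand{\V}{\mathcal V}
\newcommand{\Fs}{\mathcal F}
\newcommand{\Ex}{\mathcal E}
\newcommand{\co}{\mathrm{co}}

\begin{document}
\title{$\ell_2$-Relaxation with Many Latent Groups:\\
The Threshold $K=o(T)$ and the Critical Tuning Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\ell_2$-relaxation combines $N$ forecasts or assets using $T$ observations. When the covariance matrix has $K$ latent groups, its oracle property has been known for $K^6\log N=o(N\wedge T)$. Under the same assumptions we replace $K^6$ by $K^2$, which is best possible when $N\ge T$. In a factor model with serially uncorrelated sub-Gaussian noise and growing groups, the risk is asymptotically optimal whenever $K=o(T)$, however large $N$ is. For Gaussian noise the weights are consistent in the same range, under a mild condition on the oracle weights. No estimator has either property uniformly beyond this range. For Gaussian noise and $N\ge T$ we also find the critical tuning level, with its exact constant. Just below it the normalized weights diverge, and just above it they are consistent.
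\end{abstract}

\section{Introduction}

A forecaster who pools $N$ predictions (Bates and Granger, 1969) and an investor who spreads wealth over $N$ assets (Markowitz, 1952) both look for weights that attain
\begin{equation}\label{eq:Q}
Q(\Sigma_0):=\min_{w\in\W}w'\Sigma_0w,\qquad \W:=\{w\in\mathbb R^N:\one'w=1\}.
\end{equation}
The variance-covariance (VC) matrix $\Sigma_0$ must be estimated from $T$ observations, and plugging in an estimate $\hS$ is unreliable unless $N$ is small relative to $T$. Shi, Su and Xie (2025; henceforth SSX) proposed \emph{$\ell_2$-relaxation}. It selects the shortest vector $\hw$ that satisfies the sample first order conditions up to a tolerance $\tau$.

SSX assume that the units fall into $K$ latent groups. Let $\phi_{NT}:=\sqrt{\log N/(N\wedge T)}$. If $\sqrt K\phi_{NT}/\tau+K^{5/2}\tau\to0$, their two main theorems give $\sqrt N\|\hw-w^*\|=O_p(K^2\tau)$ for an oracle weight $w^*$, and a risk within $O_p(K^{5/2}\tau)$ of the optimum. These conditions force $K^6\log N=o(N\wedge T)$. Because the optimal risk is of order $1/K$, the risk bound shows that the risk \emph{ratio} tends to one only if $K^8\log N=o(N\wedge T)$.

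This paper determines how many groups the method can handle.

(i) Under the assumptions of SSX, $\tau$ may be of order $\phi_{NT}$. The weight error is $O_p(K\tau)$ and the relative excess risk is $O_p(K^2\tau^2)$ (Theorem~\ref{th:ssx}).

(ii) When the data follow a factor model, one risk bound holds along the solution path, including values of $\tau$ at which the oracle is infeasible. It gives a risk ratio tending to one whenever $K=o(N\wedge T)$, with no condition on $\log N$ (Theorem~\ref{th:risk}).

(iii) In that model the weight error is of order $\sqrt{K\log(N/K)/T+K/N}$ (Theorem~\ref{th:w}). For Gaussian noise and $N\ge T$, the weights undergo a phase transition at an explicit level $\tau_c$ (Theorem~\ref{th:edge}). Tuning just above $\tau_c$ makes them consistent whenever $K=o(T)$, even if $K\log(N/K)/T\to\infty$ (Corollary~\ref{cor}).

(iv) Lower bounds show that $K=o(T)$ is necessary for any estimator and that (i) is sharp when $N\ge T$. They also show that the logarithm in (iii) is unavoidable if $\tau$ is fixed without regard to the noise level (Theorem~\ref{th:low}).

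Of the results in (ii) and (iii), only the rate for the weights uses the groups. The others need only a low-rank common component.

\textbf{Literature Review.} Shi and Wang (2025) extend $\ell_2$-relaxation to regression with a fixed number of possibly weak factors and no groups. They assume $\log N=o(T)$ and, for strong factors, obtain a normalized coefficient error of order $\sqrt\tau$. Liao, Shi and Zheng (2025) treat synthetic control weights with diverging numbers of groups and factors. When the two numbers are equal, their tuning condition requires $K^7\log N=o(T)$. The problems in these two papers differ from \eqref{eq:Q}, so their results and ours are not nested. Like SSX, both take $\tau$ large enough to dominate the sampling error in every constraint.

The endpoint $\tau=0$ is a minimum norm interpolator when $N>T$. Bartlett et al.\ (2020) show that such estimators can predict well. Bunea, Strimas-Mackey and Wegkamp (2022) obtain a variance bound of order $(K/T+T/N)\log T$ in factor regression with growing $K$. Chang et al.\ (2026) study the portfolio version with a fixed number of factors, all diversifiable. We borrow from this literature the idea that a nearly isotropic noise Gram matrix acts like a ridge penalty. For the Lasso, tuning below the universal threshold is analyzed by Sun and Zhang (2013), and a critical tuning level is identified by Bellec (2018). Our splitting of the noise into a sup-norm part and a Euclidean part follows that line of work.

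\textbf{Organization.} Section~\ref{sec:form} defines the estimator and the losses. Section~\ref{sec:theory} states the assumptions and the results, and Section~\ref{sec:conc} concludes. All proofs are in Appendix~\ref{app}.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$-norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{c2}$ for the largest Euclidean norm of a column. Limits are taken as $T\to\infty$, with $N$ and $K$ depending on $T$, and ``w.p.a.1'' means with probability approaching one. Positive constants $c,C$ may change from line to line, while $\underline c,\bar c$ are fixed. A statement holds \emph{with high probability} (w.h.p.) if, for every $\delta>0$ and every sufficiently large constant $A$, it has probability at least $1-\delta$ for all large $T$. Its constant $C$ may depend on $\delta$, but not on $A$, $\tau$, $K$, $N$ or $T$.

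\section{Formulation}\label{sec:form}

\subsection{Relaxation}

The first order condition of \eqref{eq:Q} says that $\Sigma_0w$ is a multiple of $\one$. Let $\|x\|_o:=\min_{\gamma\in\mathbb R}\|x+\gamma\one\|_\infty$. For a positive semi-definite $\hS$ and $\tau\ge0$, the estimator of SSX is
\begin{equation}\label{eq:relax}
\hw=\hw_\tau:=\arg\min_{w\in\Fs_\tau}\|w\|,\qquad
\Fs_\tau:=\{w\in\W:\|\hS w\|_o\le\tau\}.
\end{equation}
The set $\Fs_\tau$ is a polyhedron containing every minimizer of $w'\hS w$ over $\W$. Hence $\hw_\tau$ exists and is unique, and $\|\hw_\tau\|$ is nonincreasing in $\tau$.

\subsection{Losses}

Every $w\in\W$ has $\|w\|\ge N^{-1/2}$. We therefore multiply Euclidean errors by $\sqrt N$, which also bounds the $\ell_1$ error. Out-of-sample performance is measured by the relative excess risk
\[
\Ex(w):=w'\Sigma_0w/Q(\Sigma_0)-1.
\]

\section{Theoretical Analysis}\label{sec:theory}

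\subsection{Latent Group Structures}

Let $Z$ be the $N\times K$ membership matrix of an unknown partition into groups of sizes $N_1,\dots,N_K$. The first assumption collects the conditions of SSX, other than those on $\tau$.

\begin{assumption}\label{as:ssx}
$\hS=\hS^*+\hS^e$ with $\hS^*=Z\hS^{\co}Z'$, and $\min_kN_k\ge\underline cN/K$. The expectations of these matrices, denoted $\Sigma_0,\Sigma_0^*,\Sigma_0^e,\Sigma_0^{\co}$, satisfy the following.
\begin{enumerate}
\item $\Sigma_0^e$ is positive semi-definite. Its largest eigenvalue and $\|\Sigma_0^e\|_{c2}$ are $O(\sqrt N\phi_{NT})$.
\item The eigenvalues of $\Sigma_0^{\co}$ lie in $[\underline c,\bar c]$.
\item $\|\hS^e-\Sigma_0^e\|_\infty+\|\hS^{\co}-\Sigma_0^{\co}\|_\infty=O_p(\sqrt{\log N/T})$.
\end{enumerate}
\end{assumption}

As in the proofs of SSX, semi-definiteness of $\Sigma_0^e$ is used only for comparisons with $Q(\Sigma_0)$. Part (c) allows the sampling errors of all entries to move together. Our second setting describes how the data are generated, and so rules this out.

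\begin{assumption}\label{as:fac}
$\hS=X'X/T$ with $X=F\Lambda'+U$, where $F$ is $T\times K$, $\Lambda$ is $N\times K$ and nonrandom, and $K=o(N\wedge T)$.
\begin{enumerate}
\item The rows of $\Lambda$ have norm at most $\bar c$, $\Lambda'\Lambda\succeq\underline c(N/K)I$, and $\one=\Lambda h$ for some $h$ with $\|h\|^2\ge\underline cK$.
\item $G:=F'F/T$ satisfies $\|G-I\|=O_p(\sqrt{K/T})$.
\item $U$ is independent of $F$. Moreover, $\mathrm{vec}(U)$ is a nonrandom linear image of a vector of independent, centered, unit-variance variables with sub-Gaussian norms at most $\bar c$. The rows of $U$ are uncorrelated and have a common VC matrix $\Omega$ with eigenvalues in $[\underline c,\bar c]$.
\end{enumerate}
\end{assumption}

Here we set $\hS^*:=\Lambda G\Lambda'$, $\hS^e:=\hS-\hS^*$, $\Sigma_0^*:=\Lambda\Lambda'$ and $\Sigma_0:=\Sigma_0^*+\Omega$. We say that \emph{the loadings are grouped} if $\Lambda=Z(\Sigma_0^{\co})^{1/2}$, with $Z$ and $\Sigma_0^{\co}$ as in Assumption~\ref{as:ssx}. Part (a) then holds, after adjusting constants, with $h=(\Sigma_0^{\co})^{-1/2}\one$.

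Part (b) holds for i.i.d.\ isotropic sub-Gaussian factors, and it also permits serial dependence. A centered sample VC matrix based on $T+1$ observations is covered too. One premultiplies the data by a $T\times(T+1)$ matrix with orthonormal rows orthogonal to $\one$, which preserves (c).

In either setting, let $w^*$ and $w^\sharp$ be the shortest minimizers over $\W$ of $w'\hS^*w$ and $w'\Sigma_0^*w$, respectively. The first is the oracle of SSX and the second is its population version. Write
\[
Q^*:=Q(\Sigma_0^*),\quad \ell:=\log\frac{eN}K,\quad
\eta:=\sqrt{\frac KT+\frac KN},\quad \bar\eta:=\sqrt{\frac{K\ell}T+\frac KN}.
\]
Under Assumption~\ref{as:fac}, $Q^*\asymp1/K$ and $\sqrt N\|w^*-w^\sharp\|=O_p(\sqrt{K/T})$ by Lemma~\ref{lem:or}. Our upper bounds for $w^\sharp$ therefore apply to $w^*$ as well. The results on weights use one more condition.

\begin{assumption}\label{as:mean}
$\|\Omega w^\sharp\|_\infty=O(\eta/K)$.
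\end{assumption}

This is automatic if $N\ge KT$. If $\Omega$ has bounded absolute row sums, it holds whenever $\|w^\sharp\|_\infty=O(1/\sqrt{KN})$. That bound is satisfied by weights of order $1/N$ and, by Lemma~\ref{lem:or}, whenever $K^2\le N$.

\subsection{Asymptotic Theory}

We begin in the setting of SSX.

\begin{theorem}\label{th:ssx}
Let Assumption~\ref{as:ssx} hold and $K\phi_{NT}\to0$. Then w.h.p., for all $\tau\ge A\phi_{NT}$:
\begin{enumerate}
\item $\|\hw-w^*\|_1\le\sqrt N\|\hw-w^*\|\le CK\tau$;
\item $|\hw'\hS\hw-w^{*\prime}\hS^*w^*|\le C(K\tau^2+\phi_{NT})$;
\item $\Ex(\hw)\le CK^2\tau^2$ and $\hw'\hS\hw\le Q(\Sigma_0)+C(K\tau^2+\phi_{NT})$.
\end{enumerate}
In (b) and (c), the matrices $\hS,\hS^*$ may be replaced by those of a testing sample that satisfies Assumption~\ref{as:ssx} with the same expectations.
\end{theorem}

Each bound improves its counterpart in SSX, over a wider range of $\tau$. The next result goes beyond the range in which $w^*$ is feasible.

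\begin{theorem}[Risk along the path]\label{th:risk}
Under Assumption~\ref{as:fac} there is $c>0$ such that w.h.p., for all $\tau\ge A/\sqrt{KT}$,
\begin{equation}\label{eq:path}
\Ex(\hw_\tau)\le C\left\{K^2\tau^2+\frac KT+\frac KN+
\frac{T\wedge(Ne^{-cKT\tau^2})}{N\vee T}\right\}.
\end{equation}
If $N/T\to0$ or $N/T\to\infty$, then \eqref{eq:path} holds w.h.p.\ for all $\tau\ge0$.
\end{theorem}

The first term is the cost of shrinkage and the last is the cost of fitting noise. The theorem gives $\Ex(\hw_\tau)\to_p0$ whenever $K\tau\to0$ and $KT\tau^2\to\infty$, and such $\tau$ exist because $K=o(T)$. Taking $KT\tau^2$ to be a large multiple of $\log\{(N\wedge T)/K\}$ yields
\[
\Ex(\hw)=O_p\left(\frac KT\log\frac{N\wedge T}K+\frac KN\right).
\]
If $N\ge T^2/K$, every $\tau=O(1/\sqrt{KT})$ gives $\Ex(\hw)=O_p(K/T)$.

\begin{theorem}[Rate for the weights]\label{th:w}
Let Assumptions~\ref{as:fac} and \ref{as:mean} hold. Then w.h.p., for all $\tau\ge A\bar\eta/K$, we have $\sqrt N\|\hw_\tau-w^\sharp\|\le C\sqrt{K\tau}$. If the loadings are grouped, then
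\[
\sqrt N\|\hw_\tau-w^\sharp\|\le CK\tau.
\]
\end{theorem}

This gives consistency if $K\log(N/K)=o(T)$. To remove the logarithm we locate the smallest workable tolerance. Define $t_c>0$ and $\tau_c$ by
\begin{equation}\label{eq:tc}
\sum_{i=1}^N\exp\left(-\frac{t_c^2}{2\Omega_{ii}}\right)=K,\qquad
\tau_c:=t_c\sqrt{Q^*/T}.
\end{equation}
If all $\Omega_{ii}=\sigma^2$, then $\tau_c=\sigma\sqrt{2Q^*\log(N/K)/T}$. Call a sequence $\epsilon\in(0,1/2]$ \emph{admissible} if $\epsilon^2\log(T/K)\to\infty$. Constants are admissible, and so are sequences that vanish slowly enough.

\begin{theorem}[Critical tuning level]\label{th:edge}
Let Assumptions~\ref{as:fac} and \ref{as:mean} hold with Gaussian $U$ and $N\ge T$, and let $\epsilon$ be admissible.
\begin{enumerate}
\item Uniformly over $\tau\le(1-\epsilon)\tau_c$, we have $\sqrt N\|\hw_\tau-w^\sharp\|\to_p\infty$.
\item Uniformly over $\tau\ge(1+\epsilon)\tau_c$, we have $\sqrt N\|\hw_\tau\|\le\sqrt N\|w^\sharp\|+o_p(1)$.
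\item Uniformly over $(1+\epsilon)\tau_c\le\tau\le(1+3\epsilon)\tau_c$,
\[
N\|\hw_\tau-w^\sharp\|^2\le C\sqrt\epsilon+o_p(1),\qquad \Ex(\hw_\tau)\le C\epsilon+o_p(1).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:fac} and \ref{as:mean} hold with Gaussian $U$. With no restriction on $(K,N,T)$ beyond $K=o(N\wedge T)$, there is a nonrandom sequence $\tau$ such that $\sqrt N\|\hw_\tau-w^\sharp\|\to_p0$ and $\Ex(\hw_\tau)\to_p0$.
\end{corollary}

\begin{remark}
Theorem~\ref{th:edge}(c) allows $K\tau_c\to\infty$, where the bound $CK\tau$ is uninformative. A different mechanism is at work there. For a short vector $w$, idiosyncratic noise alone makes $\|\hS w\|_o$ at least about $t_c\sqrt{w'\Sigma_0^*w/T}$. A tolerance close to $\tau_c$ therefore admits a short vector only if its risk is close to $Q^*$. Below $\tau_c$ the weights diverge, yet the risk remains optimal wherever the right side of \eqref{eq:path} vanishes.
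\end{remark}

\begin{remark}
The results are uniform in $\tau$, so they cover data-driven choices. Suppose the loadings are grouped and $\max_kN_k=O(N/K)$. By Lemma~\ref{lem:U}(a), the sample variance $\widehat q$ of the simple average equals $(1+o_p(1))\|\Lambda'\one\|^2/N^2\asymp1/K$. Then $\widehat\tau=\sqrt{\widehat q/T}\log(T\widehat q)$ gives
\[
\Ex(\hw_{\widehat\tau})=O_p\{(K/T)\log^2(T/K)+K/N\}
\]
without knowledge of $K$. In the setting of Theorem~\ref{th:edge}, the level $\tau_c$ can be read off the path. For a constant $B>\limsup\sqrt N\|w^\sharp\|$, parts (a) and (b) imply $\inf\{\tau:\sqrt N\|\hw_\tau\|\le B\}=(1+o_p(\epsilon))\tau_c$ for every admissible $\epsilon$.
\end{remark}

\subsection{Sharpness}

An estimator below is any $\W$-valued function of the data.

\begin{theorem}\label{th:low}
Let $K\ge2$ divide $N$, and let the groups have equal sizes. There are absolute constants $c>0$ and $\bar\sigma>1$ with the following properties.
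\begin{enumerate}
\item Let the rows of $X$ be i.i.d.\ $N(0,Z\Sigma_0^{\co}Z'+I)$, and put $b=\sqrt{K/T}\wedge1$. For every estimator $\widetilde w$, even one that knows $Z$, there is $\Sigma_0^{\co}$ with eigenvalues in $[3/4,5/4]$ such that
\begin{equation}\label{eq:low}
\Pr\{\|\widetilde w-w^\sharp\|_1\ge cb\ \text{ and }\ \Ex(\widetilde w)\ge cb^2\}\ge1/8.
\end{equation}
\item For every estimator based on $\hS$, there is a model satisfying Assumption~\ref{as:ssx}, with $w^*=w^\sharp$, in which \eqref{eq:low} holds with $b=(K\sqrt{\log N/T})\wedge1$.
\item Let $N\ge T$ and $K=o(T)$. There are grouped loadings and factors satisfying Assumption~\ref{as:fac} such that, if $U$ has i.i.d.\ $N(0,\sigma^2)$ entries, every nonrandom sequence $\tau$ satisfies
\[
\max_{\sigma\in\{1,\bar\sigma\}}\Pr\{\sqrt N\|\hw_\tau-w^\sharp\|\ge c(\bar\eta\wedge1)\}\to1.
\]
\end{enumerate}
\end{theorem}

The logarithm in (c) comes from the sup-norm. Let $M:=I-\one\one'/N$, and let $\check w_\tau$ be the shortest $w\in\W$ with $\|M\hS w\|\le\sqrt N\tau$. This is a Tikhonov regularization of the first order condition, related to the portfolio rules of Carrasco and Noumon (2010).

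\begin{proposition}\label{pr:tik}
Under Assumption~\ref{as:fac}, w.h.p., $N\|\check w_\tau-w^\sharp\|^2+\Ex(\check w_\tau)\le CK^2\tau^2$ for all $\tau\ge A\eta/K$.
\end{proposition}

Thus the rates $\sqrt{K/T}$ and $K/T$ in Theorem~\ref{th:low}(a) are attainable when $N\ge T$.

\section{Conclusion}\label{sec:conc}

With growing groups and serially uncorrelated noise, $\ell_2$-relaxation handles as many latent groups as any method can. Its risk is optimal over a wide range of tolerances. Its weights require a tolerance above a level that we identify exactly for Gaussian noise and $N\ge T$.

Some questions remain. For non-Gaussian noise we prove weight consistency only when $K\log(N/K)=o(T)$. We do not determine the exact rate of convergence near $\tau_c$, nor whether the logarithm in the risk bound is needed when $N<T^2/K$. Serially correlated idiosyncratic noise is covered only by Theorem~\ref{th:ssx}.

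\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bartlett, P., P. Long, G. Lugosi and A. Tsigler (2020). Benign overfitting in linear regression. \emph{Proceedings of the National Academy of Sciences} 117.

Bates, J. and C. Granger (1969). The combination of forecasts. \emph{Operational Research Quarterly} 20.

Bellec, P. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.

Bunea, F., S. Strimas-Mackey and M. Wegkamp (2022). Interpolating predictors in high-dimensional factor regression. \emph{Journal of Machine Learning Research} 23. arXiv:2002.02525.

Cand\`es, E. and T. Tao (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. \emph{Annals of Statistics} 35.

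Carrasco, M. and N. Noumon (2010). Optimal portfolio selection using regularization. Working paper, Universit\'e de Montr\'eal.

Chang, J., Y. Ding, Z. Shi and B. Zhang (2026). Zero variance portfolio. arXiv:2602.19462.

Liao, C., Z. Shi and Y. Zheng (2025). A relaxation approach to synthetic control. arXiv:2508.01793.

Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance} 7.

Rudelson, M. and R. Vershynin (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18.

Shi, Z., L. Su and T. Xie (2025). $\ell_2$-relaxation: With applications to forecast combination and portfolio analysis. \emph{Review of Economics and Statistics}. arXiv:2010.09477.

Shi, Z. and Y. Wang (2025). L2-relaxation for economic prediction. arXiv:2510.12183.

Sun, T. and C.-H. Zhang (2013). Sparse matrix inversion with scaled Lasso. \emph{Journal of Machine Learning Research} 14.

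Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.\par}

\appendix
\section{Technical Appendix}\label{app}

\textbf{Additional Notation.} Let $\V$ be the range of $Z$ under Assumption~\ref{as:ssx}, and that of $\Lambda$ under Assumption~\ref{as:fac}. It contains $\one$. Let $P$ be the projection on $\V$ and $P^\perp:=I-P$. Put $\mu:=\sqrt{1+N/T}=\eta\sqrt{N/K}$.

Let $D(x;u)$ be the Euclidean distance from $x$ to the cube $[-u,u]^N$. Then
\[
D(x+y;u+v)\le D(x;u)+D(y;v),\qquad |\alpha'x|\le u\|\alpha\|_1+D(x;u)\|\alpha\|.
\]
Let $L(x):=x\log(eN/x)$ on $[0,N]$ and $L(x):=N$ on $[N,\infty]$. This function is nondecreasing and concave, and $L(x)\le2\sqrt{Nx}$. The standard inequalities (I1)--(I4) are stated in Section~\ref{sec:ineq}.

\subsection{Finite Sample Numerical Properties}

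The first lemma is the dual representation of SSX, written for an arbitrary center.

\begin{lemma}\label{lem:dual}
Let $w$ be the Euclidean projection of $w_0\in\W$ on $\Fs_\tau$. There are $\alpha\perp\one$ and $\gamma$ such that
\[
w-w_0=M\hS\alpha,\qquad \alpha_i(\hS w+\gamma\one)_i=-\tau|\alpha_i|\ \text{ for all }i.
\]
In particular $\alpha'\hS w=-\tau\|\alpha\|_1$. The estimator $\hw_\tau$ is the case $w_0=\one/N$.
\end{lemma}

\begin{proof}
The constraints are linear in $(w,\gamma)$, so Lagrange multipliers exist. Let $\alpha^+,\alpha^-\ge0$ belong to $\hS w+\gamma\one\ge-\tau\one$ and $\hS w+\gamma\one\le\tau\one$, and put $\alpha=\alpha^+-\alpha^-$. Stationarity in $\gamma$ gives $\one'\alpha=0$. Stationarity in $w$ shows that $w-w_0-\hS\alpha$ is a multiple of $\one$; apply $M$. Complementary slackness gives the second identity. Finally, $\|w\|^2=\|w-\one/N\|^2+1/N$ on $\W$.
\end{proof}

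Lemmas~\ref{lem:or}--\ref{lem:edge} maintain Assumption~\ref{as:fac}. We work on the event $\|G-I\|\le1/2$, which occurs w.p.a.1. Define
\[
J:=\Lambda(\Lambda'\Lambda)^{-1},\quad \bar X:=XJ=F+UJ,\quad
\theta^\sharp:=\frac h{\|h\|^2},\quad \theta^*:=\frac{G^{-1}h}{h'G^{-1}h}.
\]
Then $P=J\Lambda'$, $J'\one=h$, $XP=\bar X\Lambda'$ and $XP^\perp=UP^\perp$.

\begin{lemma}\label{lem:or}
\begin{enumerate}
\item $\|J\|^2\le CK/N$, $\max_iP_{ii}\le CK/N$, and $Q^*=\|\theta^\sharp\|^2\asymp1/K$.
\item $w^\sharp=J\theta^\sharp$, $w^*=J\theta^*$, $\|\theta^*\|^2\le3Q^*$, and $\hS^*w^*$ is a multiple of $\one$. Both weight vectors have Euclidean norm at most $C/\sqrt N$ and sup-norm at most $C\sqrt K/N$. W.h.p., $\|w^*-w^\sharp\|^2\le CK/(NT)$.
\item For $w\in\W$ and $\theta=\Lambda'w$, we have $\|\theta\|^2=Q^*+\|\theta-\theta^\sharp\|^2$ and
\begin{align}
\Ex(w)&\le CK(\|\theta-\theta^\sharp\|^2+\|w\|^2),\label{eq:E}\\
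\|w-w^\sharp\|^2&\le\|w\|^2-\|w^\sharp\|^2+C\sqrt K\|\theta-\theta^\sharp\|/N.\label{eq:W}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $J$ and $P$ follow from Assumption~\ref{as:fac}(a). Also $N=\|\Lambda h\|^2\ge\underline c(N/K)\|h\|^2$, so $\|h\|^2\asymp K$. The constraint $\one'w=1$ reads $h'\theta=1$. Minimizing $\|\theta\|^2$ or $\theta'G\theta$ under it gives $\theta^\sharp$ or $\theta^*$, and the shortest $w$ with $\Lambda'w=\theta$ is $J\theta$.

Next, $\|\theta^*\|^2\le2\theta^{*\prime}G\theta^*\le2\theta^{\sharp\prime}G\theta^\sharp\le3Q^*$, and $\Lambda G\theta^*$ is proportional to $\Lambda h=\one$. For $w\in\V$ we have $|w_i|\le\sqrt{P_{ii}}\|w\|$.

Let $\Pi_h$ be the projection on $h^\perp$. If $h'\theta=1$, then $\Pi_h\theta=\theta-\theta^\sharp$. This proves the identity in (c). It also gives $\theta^*-\theta^\sharp=\Pi_h(I-G)\theta^*$, of norm at most $C/\sqrt T$ w.h.p., which completes (b).

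For \eqref{eq:E}, use $w'\Sigma_0w=\|\theta\|^2+w'\Omega w$ and $Q(\Sigma_0)\ge Q^*$. For \eqref{eq:W}, use $\|w-w^\sharp\|^2=\|w\|^2-\|w^\sharp\|^2-2w^{\sharp\prime}J(\theta-\theta^\sharp)$.
\end{proof}

\subsection{Bounds on the Noise}

\begin{lemma}\label{lem:U}
There are constants $c_0\in(0,1]$ and $C_1\ge1$ such that the following hold w.h.p.
\begin{enumerate}
\item $\|U\|\le C\mu\sqrt T$, $\|UJ\|\le C\sqrt{TK/N}$, and $\|\bar X'\bar X/T-I\|+\|\bar X'F/T-I\|\le C\eta$.
\item If $N\ge C_1T$, then $UP^\perp U'=\nu I+\Delta$, where $\nu=\mathrm{tr}(P^\perp\Omega)\asymp N$ and $\|\Delta\|\le C\sqrt{NT}\le\nu/2$.
\item For all $\alpha\in\mathbb R^N$,
\[
\|U\alpha\|\le C(\sqrt T\|\alpha\|+\sqrt\ell\|\alpha\|_1),\qquad
\|\bar X'U\alpha\|/T\le C(\eta\|\alpha\|+\sqrt{\ell/T}\|\alpha\|_1).
\]
\item Let $\alpha\ne0$ satisfy $L(\|\alpha\|_1^2/\|\alpha\|^2)\le c_0T$. If $\alpha\perp\one$, then $\|M\hS\alpha\|\ge c\mu\|\alpha\|$. If $\alpha\perp\V$, then $\|P^\perp\hS\alpha\|\ge c\mu\|\alpha\|$.
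\end{enumerate}
\end{lemma}

\begin{proof}
We condition on $F$.

\textbf{Part (a).} The first two bounds follow from (I1) and the nets in (I2). The last follows from them and Assumption~\ref{as:fac}(b).

\textbf{Part (b).} For a unit vector $y$, the variable $y'UP^\perp U'y$ has mean $\nu$. It is a quadratic form in $\mathrm{vec}(U)$ with matrix $P^\perp\otimes yy'$, whose Frobenius norm is at most $\sqrt N$ and whose spectral norm is at most one. Apply (I1) with $x=CT$ on a net, and take $C_1$ large.

\textbf{Part (c).} Let $R$ be a $k\times T$ matrix determined by $F$, with $\|R\|\le1$ and $k\ge K$. We claim that w.p.a.1, for all $\alpha$,
\begin{equation}\label{eq:chev}
\|RU\alpha\|\le C(\sqrt k\|\alpha\|+\sqrt\ell\|\alpha\|_1).
\end{equation}
If $k\ge N$, this follows from $\|RU\|\le C\sqrt k$. Otherwise let $m=\lceil k/\ell\rceil$. By (I1) and (I2), $\|RU\alpha\|\le C\sqrt{k+L(m)}\|\alpha\|$ for all $m$-sparse $\alpha$.

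If $k\ge\ell$, then $L(m)\le(2k/\ell)(\ell+\log\ell)\le4k$, and (I3) gives \eqref{eq:chev}. If $k<\ell$, then $m=1$ and $k+L(1)=k+\ell+\log K\le3\ell$, so the triangle inequality gives \eqref{eq:chev}.

Now take $R=I$ and $R=F'/\|F\|$, and use $\|\bar X'U\alpha\|\le\|F'U\alpha\|+\|UJ\|\|U\alpha\|$.

\textbf{Part (d).} Let $m$ be the largest integer in $[1,N]$ with $L(m)\le2c_0T$. If none exists, the claim is vacuous. Any $\alpha$ in the statement has $\|\alpha\|_1^2\le m\|\alpha\|^2$, because $L(\lceil x\rceil)\le2L(x)$ for $x\ge1$.

Let $\Pi$ project on the orthogonal complement of the range of $F$, and let $S=U'\Pi U-(T-K)\Omega$. By (I1) and (I2), w.p.a.1 every principal submatrix of $S$ of order at most $2m$ has norm at most $C\{\sqrt{TL(m)}+L(m)\}\le C\sqrt{c_0}\,T$. By (I3), $|\alpha'S\alpha|\le4C\sqrt{c_0}\,T\|\alpha\|^2$. For small $c_0$ it follows that
\[
\|X\alpha\|^2\ge\|\Pi U\alpha\|^2\ge cT\|\alpha\|^2.
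\]
Under the respective orthogonality conditions, both norms in (d) are at least $\alpha'\hS\alpha/\|\alpha\|\ge c\|\alpha\|$. This suffices when $N<C_1T$. When $N\ge C_1T$, part (b) gives
\[
\|M\hS\alpha\|\ge\|P^\perp\hS\alpha\|=\|P^\perp U'X\alpha\|/T\ge c\sqrt{N/T}\|\alpha\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:xi}
Let $w\in\V$ be determined by $F$, with $\|\Lambda'w\|^2\le3Q^*$. Write $(\hS^e-\Omega)w=\xi^a+\xi^b$, where
\[
\xi^a:=U'F\Lambda'w/T,\qquad \xi^b:=\Lambda F'Uw/T+(U'U/T-\Omega)w.
\]
There is a constant $c_2>0$ such that w.h.p.\ $D(\xi^b;1/\sqrt{KT})^2\le CK/(NT)$ and, for all $s\ge0$,
\begin{equation}\label{eq:xi}
D\big((\hS^e-\Omega)w;\,s/\sqrt{KT}\big)^2\le C\,\frac{Ne^{-c_2s^2}+K^2/N}{KT}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $F$. We have $\|w\|\le C/\sqrt N$ and $\|F\Lambda'w\|\le C\sqrt{T/K}$. Every row $\lambda_i'$ of $\Lambda$ has $\|F\lambda_i\|\le C\sqrt T$. The variable $(U'Uw/T)_i$ is a quadratic form whose matrix has Frobenius norm at most $\|w\|/\sqrt T$. Hence (I1) gives $E(\xi_i^b)^4\le C/(NT)^2$. Since $D(x;u)^2\le\sum_ix_i^4/u^2$, Markov's inequality proves the first claim.

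By (I1), the variables $g_i=\sqrt{KT}\xi_i^a$ satisfy $Ee^{2c_1g_i^2}\le2$ for some $c_1>0$. So $\sum_ie^{2c_1g_i^2}\le CN$ w.h.p. For every $t\ge0$,
\[
(|g_i|-t)_+^2\le c_1^{-1}e^{2c_1g_i^2-c_1t^2}.
\]
Taking $t=s-1\ge s/2$ proves \eqref{eq:xi} for $s\ge2$. For $s<2$, use $D(x;u)\le D(x;v)+v\sqrt N$ with $v=2/\sqrt{KT}$, and enlarge $C$.
\end{proof}

\subsection{Geometry of the Feasible Set}

The next lemma replaces feasibility of the oracle. A vector whose constraint violations are small in Euclidean norm lies close to $\Fs_\tau$.

\begin{lemma}\label{lem:rep}
The following holds on the event of Lemma~\ref{lem:U}. Let $w_0\in\W$ and $0\le\tau_1\le\tau$, and suppose $D(\hS w_0+\gamma\one;\tau_1)\le\rho$ for some $\gamma$. If $N\le c_0T$, or if $\tau_1<\tau$ and $L\{\rho^2/(\tau-\tau_1)^2\}\le c_0T$, then
\[
\mathrm{dist}(w_0,\Fs_\tau)\le C\rho/\mu.
\]
For large $T$, the condition is met whenever $\rho^2\le CK/(NT)$ and $\tau-\tau_1\ge1/\sqrt{KT}$.
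\end{lemma}

\begin{proof}
Take $w$ and $\alpha$ from Lemma~\ref{lem:dual}; we may assume $\alpha\ne0$. Then
\[
\|w-w_0\|^2=\alpha'\hS(w-w_0)\le-(\tau-\tau_1)\|\alpha\|_1+\rho\|\alpha\|.
\]
In particular $(\tau-\tau_1)\|\alpha\|_1\le\rho\|\alpha\|$. Since also $L\le N$, Lemma~\ref{lem:U}(d) applies in either case and gives $\|\alpha\|\le C\|w-w_0\|/\mu$. Substitute this in the display. The last claim follows from $L(CK^2/N)\le2\sqrt CK=o(T)$.
\end{proof}

\begin{lemma}\label{lem:exp}
W.h.p., every $w\in\W$ and $\tau$ with $\|M\hS w\|\le\sqrt N\tau$, and in particular every $w\in\Fs_\tau$, satisfy
\[
\|\Lambda'w-\theta^\sharp\|\le C(\sqrt K\tau+\eta/\sqrt K+\mu\|w\|).
\]
If $w=X'v+b\one$ for some $v$ and $b$, as is true of $\hw_\tau$, then $\mu$ may be replaced by $1$.
\end{lemma}

\begin{proof}
Let $\theta=\Lambda'w$. We have $J'\hS w=\bar X'\bar X\theta/T+\bar X'UP^\perp w/T$. Apply $\Pi_h$, noting that $\Pi_hJ'\one=0$. Lemma~\ref{lem:U}(a) gives
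\[
\|\theta-\theta^\sharp\|\le C\sqrt K\tau+C\eta\|\theta\|+\|\Pi_h\bar X'UP^\perp w\|/T.
\]
Here $\|\theta\|\le\|\theta-\theta^\sharp\|+C/\sqrt K$ and $\eta\to0$. The last term is at most $C\mu\|w\|$. This proves the first claim, and also the second when $N<C_1T$.

Let $N\ge C_1T$ and $w=X'v+b\one$. Then $P^\perp w=P^\perp U'v$, so $\|v\|\le C\|w\|/\sqrt N$ by Lemma~\ref{lem:U}(b). Moreover $\bar X'v=J'w-bh=(\Lambda'\Lambda)^{-1}\theta-bh$. Therefore
\[
\Pi_h\bar X'UP^\perp w/T=(\nu/T)\Pi_h(\Lambda'\Lambda)^{-1}\theta+\Pi_h\bar X'\Delta v/T.
\]
Its norm is at most $C(K/T)\|\theta\|+C\|w\|$, and $K/T\le\eta$.
\end{proof}

Now let $N\ge T$ and let $\epsilon$ be admissible. By \eqref{eq:tc}, $2\underline c\log(N/K)\le t_c^2\le2\bar c\log(N/K)$. Put $H:=(N/K)^{\epsilon\underline c/(4\bar c)}$. Since $|(1\pm\epsilon/4)^2-1|\ge\epsilon/4$,
\begin{equation}\label{eq:H}
\sum_ie^{-(1+\epsilon/4)^2t_c^2/(2\Omega_{ii})}\le\frac KH,\qquad
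\sum_ie^{-(1-\epsilon/4)^2t_c^2/(2\Omega_{ii})}\ge KH.
\end{equation}
Admissibility implies $\epsilon\sqrt\ell\to\infty$ and $\sqrt{K/T}=o(\epsilon)$. Thus $H\le N/K$, and $H$ grows faster than every power of $\ell$.

\begin{lemma}\label{lem:edge}
Let $U$ be Gaussian, $N\ge T$, $\epsilon$ admissible and $B$ fixed. W.p.a.1, every $w\in\W$ with $\|w\|\le B/\sqrt N$ satisfies
\[
\|\hS w\|_o>(1-\epsilon)t_c\|\Lambda'w\|/\sqrt T.
\]
\end{lemma}

\begin{proof}
The proof combines concentration with a net, as in Milman's proof of Dvoretzky's theorem. Put $t=(1-\epsilon/4)t_c$, and let $\Phi(x)$ be the Euclidean distance from $x$ to $[-t,t]^N+\V$. This function is 1-Lipschitz.

\emph{Step 1: one direction.} Let $g\sim N(0,\Omega)$, $\psi_i=\mathrm{sign}(g_i)(|g_i|-t)_+$, and $m=\sum_ie^{-t^2/(2\Omega_{ii})}\ge KH$. Test the distance against $P^\perp\psi$, and use $\psi'g=\|\psi\|^2+t\|\psi\|_1$:
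\[
\|\psi\|\Phi(g)\ge(P^\perp\psi)'g-t\|P^\perp\psi\|_1
\ge\|\psi\|^2-\|P\psi\|(\|Pg\|+t\sqrt N).
\]
The Gaussian tail bound gives $E\|\psi\|^2\le Cm$. Integrating over $t+1/t\le g_i\le t+2/t$ gives $E\|\psi\|^2\ge cm/t^3$.

By symmetry $E\psi=0$. Applying the Poincar\'e inequality (I4) along an orthonormal basis of $\V$ gives
\[
E\|P\psi\|^2\le C\sum_iP_{ii}\Pr(|g_i|>t)\le CKm/N.
\]
Also $E\|Pg\|^2\le CK$. By the Cauchy--Schwarz inequality,
\[
\{E\Phi(g)^2\}^{1/2}\ge c\sqrt m/t^3-Ct\sqrt K.
\]
Since $\mathrm{var}\,\Phi(g)\le C$ and $t^2\asymp\ell$, we obtain $E\Phi(g)\ge2\sqrt KH^{1/3}$ for large $T$.

\emph{Step 2: a net.} Given $F$, take a $\sqrt{K/T}$-net $\mathcal N$ of the unit sphere in the range of $F$, with $\log|\mathcal N|\le K\log(3\sqrt{T/K})\le CK\ell$. For $y\in\mathcal N$ we have $U'y\sim N(0,\Omega)$. By (I4),
\begin{equation}\label{eq:net}
\min_{y\in\mathcal N}\Phi(U'y)\ge\sqrt KH^{1/3},
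\end{equation}
except with probability at most $\exp(CK\ell-cKH^{2/3})\to0$.

\emph{Step 3: all short vectors.} Constants may now depend on $B$. Let $\theta=\Lambda'w$. We have $\|F\theta\|\ge c\sqrt{T/K}$ and $\|Uw\|\le C$. Hence $Xw/\|F\theta\|=y+z$ with $y\in\mathcal N$ and $\|z\|\le C\sqrt{K/T}$. By Lemma~\ref{lem:U}(c), for all $\alpha$,
\[
\alpha'U'z\le C\sqrt K\|\alpha\|+u\|\alpha\|_1,\qquad u:=C\sqrt{K\ell/T}\le\epsilon t_c/4.
\]
Choosing $\alpha$ as $U'z$ soft-thresholded at $u$ shows that $D(U'z;u)\le C\sqrt K$.

Now $T\hS w/\|F\theta\|=X'(y+z)\in U'y+U'z+\V$. If $T\|\hS w\|_o\le(1-\epsilon/2)t_c\|F\theta\|$, it would follow that $\Phi(U'y)\le C\sqrt K$, contradicting \eqref{eq:net}. Finally, w.p.a.1 we have $\|F\theta\|\ge(1-\epsilon/2)\sqrt T\|\theta\|$ for all $\theta$.
\end{proof}

\subsection{Proofs of the Main Theorems}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:ssx}}]
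W.h.p., $\|\hS^e\|_{c2}\le C\sqrt N\phi_{NT}$. Since $\|\hS^{\co}-\Sigma_0^{\co}\|\le CK\phi_{NT}\to0$, the eigenvalues of $\hS^{\co}$ lie in $[c,C]$.

Let $\pi^*=Z'w^*$. It minimizes $\pi'\hS^{\co}\pi$ subject to $\one'\pi=1$, so $\hS^{\co}\pi^*$ is a multiple of $\one$. Comparison with equal group weights gives $\|\pi^*\|^2\le C/K$. For every $x$ we have $\|Px\|^2\le C(K/N)\|Z'x\|^2$, and so $\|w^*\|\le C/\sqrt N$. Consequently
\[
\|\hS w^*\|_o\le\|\hS^e\|_{c2}\|w^*\|\le C\phi_{NT}\le\tau/2.
\]
Thus $\|\hw\|\le\|w^*\|$, which gives $\|\hw\|_1\le C$ and $\|\hS^e\hw\|_\infty\le C\phi_{NT}$.

\textbf{Part (a).} Let $\widehat\pi=Z'\hw$ and $d=\widehat\pi-\pi^*$. Then $\|\hS^{\co}\widehat\pi\|_o\le2\tau$ and $\one'd=0$, so
\[
c\|d\|^2\le d'\hS^{\co}d=d'\hS^{\co}\widehat\pi\le2\tau\sqrt K\|d\|.
\]
Hence $\|d\|\le C\sqrt K\tau$ and $\|P(\hw-w^*)\|\le CK\tau/\sqrt N$. With $\alpha$ from Lemma~\ref{lem:dual},
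\begin{equation}\label{eq:slater}
\tfrac\tau2\|\alpha\|_1\le\alpha'\hS(w^*-\hw)=\hw'(w^*-\hw)\le w^{*\prime}P(w^*-\hw)\le CK\tau/N.
\end{equation}
Therefore $\|P^\perp\hw\|=\|P^\perp\hS^e\alpha\|\le\|\hS^e\|_{c2}\|\alpha\|_1\le CK\phi_{NT}/\sqrt N$, which proves (a).

\textbf{Part (b).} The difference equals $d'\hS^{\co}d+\hw'\hS^e\hw$, and $|\hw'\hS^e\hw|\le C\phi_{NT}$.

\textbf{Part (c).} Since $\|\widehat\pi\|_1\le C$, we have $\|\Sigma_0^{\co}\widehat\pi\|_o\le3\tau$. The argument of (a), with $\Sigma_0^{\co}$ in place of $\hS^{\co}$, gives $\hw'\Sigma_0^*\hw\le Q^*+CK\tau^2$. Also $\hw'\Sigma_0^e\hw\le C\phi_{NT}/\sqrt N\le C\tau^2$, and $Q(\Sigma_0)\ge Q^*\ge c/K$. So $\hw'\Sigma_0\hw\le Q(\Sigma_0)+CK\tau^2$ and $\Ex(\hw)\le CK^2\tau^2$.

Finally, $\hw$ and $w^*$ have bounded $\ell_1$-norms. Exchanging training, testing and population matrices therefore changes their quadratic forms by at most $C\phi_{NT}$. This gives the remaining claims.
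\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:risk}}]
Lemma~\ref{lem:exp} and \eqref{eq:E} give $\Ex(\hw)\le C(K^2\tau^2+\eta^2+K\|\hw\|^2)$ for all $\tau\ge0$. Put $s=\tau\sqrt{KT}$ and $y=Ne^{-c_2s^2/8}$. It remains to show
\begin{equation}\label{eq:norm}
K\|\hw\|^2\le C\{K/N+(T\wedge y)/(N\vee T)\}.
\end{equation}

\emph{Case 1: $y>T$.} Either $s\ge A$ or $N/T\to\infty$, and in both situations $N\ge C_1T$. By Lemma~\ref{lem:U}(b), the vector
\[
w^*-P^\perp U'(UP^\perp U')^{-1}Xw^*
\]
is well defined. It belongs to $\W$ and is annihilated by $X$, so it lies in $\Fs_0$. Since $\|Xw^*\|=\|\bar X\theta^*\|\le C\sqrt{T/K}$, its squared norm is at most $C/N+CT/(KN)$. This proves \eqref{eq:norm}.

\emph{Case 2: $y\le T$.} For large $T$, either $s\ge A$ or $N\le c_0T$. Indeed, $N/T\to\infty$ and $s<A$ would imply $y>T$. Up to a multiple of $\one$, $\hS w^*$ equals $\hS^ew^*$. By \eqref{eq:xi} and $\|\Omega w^*\|\le C/\sqrt N$,
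\[
D(\hS^ew^*;\tau/2)^2\le\rho^2:=C\left(\frac{y^2}{NKT}+\frac1N\right).
\]
If $s\ge A$, then
\[
L(4\rho^2/\tau^2)\le4\sqrt N\rho/\tau\le C(y+\sqrt{KT})/s\le c_0T.
\]
So Lemma~\ref{lem:rep} applies in either situation, and $\|\hw\|\le\|w^*\|+C\rho/\mu$. As $y\le N$, we have $K\rho^2/\mu^2\le C\{y/(N+T)+K/N\}$, which proves \eqref{eq:norm}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:w}}]
Write $r=K\tau\ge A\bar\eta$.

\emph{Step 1: a strictly feasible vector.} Decompose
\begin{equation}\label{eq:split}
\hS^ew^*=(\hS^e-\Omega)w^*+\Omega(w^*-w^\sharp)+\Omega w^\sharp.
\end{equation}
For large $A$, \eqref{eq:xi} puts the first term within $C\sqrt{K/(NT)}$ of the cube of radius $\tau/8$. The second term has norm at most $C\sqrt{K/(NT)}$. The third lies in that cube by Assumption~\ref{as:mean}. Lemma~\ref{lem:rep}, with levels $\tau/4$ and $\tau/2$, yields $w^\circ\in\Fs_{\tau/2}$ with $\|w^\circ-w^\sharp\|\le C\eta/\sqrt N$.

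Thus $\|\hw\|\le\|w^\circ\|\le C/\sqrt N$. Since $\mu/\sqrt N=\eta/\sqrt K$, Lemma~\ref{lem:exp} shows that $\Lambda'\hw$ and $\Lambda'w^\circ$ are both within $Cr/\sqrt K$ of $\theta^\sharp$. Now \eqref{eq:W} gives $N\|\hw-w^\sharp\|^2\le Cr$, which is the first claim.

For the second claim, let the loadings be grouped. We may assume $r\le1$. The vector $z:=\hw-w^\circ$ satisfies
\begin{equation}\label{eq:z}
\|\Lambda'z\|\le Cr/\sqrt K,\qquad \|Pz\|\le Cr/\sqrt N.
\end{equation}
It remains to bound $P^\perp z$.

\emph{Step 2: the dual vector.} Let $\hw=\one/N+M\hS\alpha$ as in Lemma~\ref{lem:dual}. Then
\[
\tfrac\tau2\|\alpha\|_1\le-\alpha'\hS z=-\hw'z
=-\|z\|^2-(w^\circ-w^\sharp)'z-w^{\sharp\prime}Pz\le C(\eta^2+r)/N.
\]
Hence $\|\alpha\|_1\le CK/N$.

Consider any $\beta\perp\one$ with $\|\beta\|_1\le CK/N$. Either $\|\beta\|\le\|\beta\|_1/\sqrt K$, or Lemma~\ref{lem:U}(d) applies, because $L(K)=K\ell\le T/A^2\le c_0T$. So $\|\beta\|\le C(\sqrt K/N+\|M\hS\beta\|/\mu)$. Lemma~\ref{lem:U}(c) then gives
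\begin{equation}\label{eq:cross}
\|\bar X'U\beta\|/T\le C\big(r\sqrt K/N+\sqrt{K/N}\,\|M\hS\beta\|\big).
\end{equation}
If $\beta\perp\V$, the same bound holds with $P^\perp$ in place of $M$.

For some scalar $b$,
\[
J'\hw=(\bar X'F/T)\Lambda'\alpha+\bar X'U\alpha/T+bh.
\]
Take the inner product with $\Lambda'\alpha$, which is orthogonal to $h$. By Lemma~\ref{lem:U}(a), \eqref{eq:cross} and $\|M\hS\alpha\|\le\|\hw\|$, we obtain $\|\Lambda'\alpha\|\le C\sqrt K/N$. Since the loadings are grouped, also $\|Z'\alpha\|\le C\sqrt K/N$.

\emph{Step 3: separating the signs.} SSX show that $\alpha$ has one sign within each group, but their argument needs a larger $\tau$. We instead write $\alpha=\alpha^{(1)}+\alpha^{(2)}$. In each group, $\alpha^{(1)}$ keeps the entries that have the sign of the group sum, scaled down so that they add to that sum. It is zero in groups whose sum is zero. Then
\[
\|\alpha^{(1)}\|\le\|Z'\alpha\|,\qquad Z'\alpha^{(2)}=0,
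\]
and each entry of either part lies between $0$ and $\alpha_i$.

By Step 2 and Lemma~\ref{lem:U}(c), $\|X\alpha^{(1)}\|\le\|F\Lambda'\alpha\|+\|U\alpha^{(1)}\|\le C\sqrt{TK}/N$. Write $P^\perp z=p+q$, with $p=P^\perp\hS\alpha^{(2)}$ and $q=P^\perp\hS\alpha^{(1)}-P^\perp w^\circ$. Then
\[
\|q\|\le\|U\|\|X\alpha^{(1)}\|/T+\|w^\circ-w^\sharp\|\le C\eta/\sqrt N.
\]

Lemma~\ref{lem:dual} gives $\alpha^{(2)\prime}\hS\hw=-\tau\|\alpha^{(2)}\|_1$. Because $w^\circ\in\Fs_{\tau/2}$ and $X\alpha^{(2)}=U\alpha^{(2)}$,
\[
0\ge\alpha^{(2)\prime}\hS z=p'(p+q)+(\bar X'U\alpha^{(2)}/T)'\Lambda'z.
\]
By \eqref{eq:z} and the $P^\perp$ version of \eqref{eq:cross}, $\|p\|^2\le Cr\|p\|/\sqrt N+Cr^2/N$. So $\|p\|\le Cr/\sqrt N$, which completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:edge}}]
\textbf{Part (a).} Every $w\in\W$ has $\|\Lambda'w\|^2\ge Q^*$. For any fixed $B$, Lemma~\ref{lem:edge} therefore shows that w.p.a.1 no $w$ with $\|w\|\le B/\sqrt N$ lies in $\Fs_{(1-\epsilon)\tau_c}$. As $\sqrt N\|w^\sharp\|$ is bounded, (a) follows.

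\textbf{Part (b).} Use \eqref{eq:split}, and Lemma~\ref{lem:xi} with $w=w^*$. Given $F$, we have $\xi^a=\sqrt{\widehat Q/T}\,g$, where $g\sim N(0,\Omega)$ and
\[
\widehat Q=\theta^{*\prime}G\theta^*\le\|G\|Q^*=(1+o_p(\epsilon))Q^*.
\]
By \eqref{eq:H} and the Gaussian tail bound, $E\,D(g;(1+\epsilon/4)t_c)^2\le CK/H$. The other terms of \eqref{eq:split} sum to a vector within $O_p(\sqrt{K/(NT)})$ of a cube of radius $O(1/\sqrt{KT})=o(\epsilon\tau_c)$. Consequently
\[
\rho^2:=D(\hS^ew^*;(1+\epsilon/2)\tau_c)^2=O_p\{1/(HT)\}.
\]
Since $\epsilon^2\ell\to\infty$, we have $4\rho^2/(\epsilon\tau_c)^2\le K/H$ w.p.a.1. Also $L(K/H)\le2K\ell/H=o(T)$. Lemma~\ref{lem:rep} gives a point of $\Fs_{(1+\epsilon)\tau_c}$ within $C\rho\sqrt{T/N}=o_p(N^{-1/2})$ of $w^*$. Together with Lemma~\ref{lem:or}(b), this proves (b).

\textbf{Part (c).} By (b), Lemma~\ref{lem:edge} applies to $\hw$ and gives
\[
\|\Lambda'\hw\|^2\le Q^*(1+3\epsilon)^2/(1-\epsilon)^2.
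\]
Lemma~\ref{lem:or}(c) then yields $\|\Lambda'\hw-\theta^\sharp\|^2\le C\epsilon/K$. Substitute this bound and (b) in \eqref{eq:E} and \eqref{eq:W}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
Along the subsequence with $N\ge T$, take $\epsilon=\{\log(T/K)\}^{-1/4}$ and $\tau=(1+2\epsilon)\tau_c$, and apply Theorem~\ref{th:edge}(c). Along the subsequence with $N<T$, we have $\bar\eta^2\le2K\ell/N\to0$. Take $\tau=\sqrt{\bar\eta}/K$, so that $K\tau\to0$, $K\tau/\bar\eta\to\infty$ and $KT\tau^2\to\infty$. Apply Theorems~\ref{th:risk} and \ref{th:w}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:low}}]
Let $m=\lfloor K/2\rfloor$. For $\omega\in\{\pm1\}^m$, let $v_\omega\in\mathbb R^K$ have entries $\omega_j,-\omega_j$ in positions $2j-1,2j$, and a final zero if $K$ is odd. For $0<a\le1/4$ set
\[
\Gamma_\omega=I-\frac aK(v_\omega\one'+\one v_\omega').
\]
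Its eigenvalues lie in $[3/4,5/4]$. For $\lambda\in[0,1]$, the vector $\pi_{\omega,\lambda}=K^{-1}\{\one+av_\omega/(1+\lambda)\}$ makes $(\Gamma_\omega+\lambda I)\pi_{\omega,\lambda}$ a multiple of $\one$. It therefore minimizes $\pi'(\Gamma_\omega+\lambda I)\pi$ subject to $\one'\pi=1$. The minimum is at most $2/K$.

Given an estimator, put $\widetilde\pi=Z'\widetilde w$ and guess $\omega_j$ by the sign of $\widetilde\pi_{2j-1}-\widetilde\pi_{2j}$. Each wrong guess contributes at least $a/K$ to $\|\widetilde\pi-\pi_{\omega,\lambda}\|_1$. Suppose at least $m/8$ guesses are wrong. Then, for every $\lambda\in[0,1]$, this norm is at least $a/24$, and $\widetilde\pi'(\Gamma_\omega+\lambda I)\widetilde\pi$ exceeds its minimum by at least $ca^2/K$.

\textbf{Part (a).} We use Assouad's method (Tsybakov, 2009, Chapter 2). Take $\Sigma_0^{\co}=\Gamma_\omega$ and $a=c_3b$. If $\omega$ and $\omega'$ differ in one coordinate, then $\|\Gamma_\omega-\Gamma_{\omega'}\|_F^2=16a^2/K$. The Kullback--Leibler divergence between the two laws of $X$ is at most that between the laws of the $T$ group factor vectors, which is at most $CTa^2/K$.

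For small $c_3$, Pinsker's inequality bounds the total variation distance by $1/2$. Under a uniform $\omega$, each guess is then wrong with probability at least $1/4$. So for some $\omega$ the expected number of wrong guesses is at least $m/4$. With probability at least $1/8$, that number is at least $m/8$.

The weight bound follows from $\|\widetilde w-w^\sharp\|_1\ge\|\widetilde\pi-\pi_{\omega,0}\|_1$. The risk bound follows from $w'\Sigma_0w\ge(Z'w)'\{\Gamma_\omega+(K/N)I\}Z'w$, which is an equality for $w\in\V$.

\textbf{Part (b).} Take $a=b/4$ and $\omega\in\{\one,-\one\}$. Let $\hS^{\co}=\Gamma_\omega$ and $\hS^e=\zeta Z(\Gamma_\omega-I)Z'$, where $\zeta$ is a fair random sign. Then $\hS$ is positive semi-definite, $\Sigma_0^e=0$, and $\|\hS^e\|_\infty\le2a/K\le\sqrt{\log N/T}$. So Assumption~\ref{as:ssx} holds.

In both models $\hS=ZZ'$ with probability $1/2$. At this value of $\hS$, the estimator makes at least $m/2$ wrong guesses in one of the two models. Apply the bounds above with $\lambda=0$.

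\textbf{Part (c).} Let $F'F=TI$, and let $\Sigma_0^{\co}$ be diagonal with entries alternating between $1$ and $2$. Then $\hS^*=\Sigma_0^*$, $\|w^\sharp\|_\infty\le2/N$, $\|w^\sharp-\one/N\|\ge c/\sqrt N$, and $\|\Sigma_0^*\one/N\|_o\le1/K$.

Let $\bar\tau_c$ be the critical level for $\sigma=\bar\sigma$. Along the subsequence with $\tau\le\bar\tau_c/2$, apply Theorem~\ref{th:edge}(a) with $\sigma=\bar\sigma$.

Along the other subsequence take $\sigma=1$, $\kappa=(K\tau\wedge1)/8$, and $w_0=(1-\kappa)w^\sharp+\kappa\one/N$. For large $T$, both $\|\hS^*w_0\|_o$ and $\|\Omega w_0\|_\infty$ are at most $\tau/8$. Also $\|\Lambda'w_0\|^2\le2/K\le2Q^*$. If $\bar\sigma$ is large enough, \eqref{eq:xi} gives $D((\hS^e-\Omega)w_0;\tau/4)^2\le CK/(NT)$ w.h.p. Lemma~\ref{lem:rep}, with levels $\tau/2$ and $\tau$, implies
\[
\|\hw-\one/N\|\le(1-\kappa)\|w^\sharp-\one/N\|+O_p(\sqrt{K/(NT)}).
\]
By the triangle inequality, $\sqrt N\|\hw-w^\sharp\|\ge c\kappa-O_p(\sqrt{K/T})$. Finally, $\kappa\ge c(\bar\eta\wedge1)$ and $\sqrt{K/T}=o(\bar\eta\wedge1)$.
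\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:tik}}]
By \eqref{eq:xi} with $s=0$, we have $\|M\hS w^*\|\le C\sqrt N\eta/K\le\sqrt N\tau/2$. Hence $\|\check w\|\le C/\sqrt N$, and Lemma~\ref{lem:exp} gives $\|\Lambda'\check w-\theta^\sharp\|\le C\sqrt K\tau$. This bounds $\Ex(\check w)$ through \eqref{eq:E}, and it gives $\|P(\check w-w^\sharp)\|\le CK\tau/\sqrt N$.

Slater's condition holds, so $\check w=\one/N+M\hS\alpha$ with $\alpha\perp\one$ and $\alpha'\hS\check w=-\sqrt N\tau\|\alpha\|$. As in \eqref{eq:slater}, $\sqrt N\tau\|\alpha\|/2\le CK\tau/N$. Therefore $\|X\alpha\|^2/T=\alpha'\check w\le CK/N^2$, and
\[
\|P^\perp\check w\|\le\|U\|\|X\alpha\|/T\le C\eta/\sqrt N.\qedhere
\]
\end{proof}

\subsection{Elementary Inequalities}\label{sec:ineq}

\noindent\textbf{(I1)} Let $u=\mathrm{vec}(U)$ satisfy Assumption~\ref{as:fac}(c). For a fixed vector $a$, a fixed matrix $S$ and $x>0$, each of the events
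\[
|a'u|>C\|a\|\sqrt x,\qquad |u'Su-Eu'Su|>C(\|S\|_F\sqrt x+\|S\|x)
\]
has probability at most $2e^{-x}$. These are Hoeffding's inequality and the Hanson--Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1), applied to the underlying independent variables. The linear map that defines $u$ has squared norm $\|\Omega\|\le\bar c$.

\medskip\noindent\textbf{(I2)} For $0<\varepsilon\le1$, the unit sphere of $\mathbb R^k$ has an $\varepsilon$-net with at most $(3/\varepsilon)^k$ points. The spectral norm of a matrix is at most twice the maximum of its bilinear form over $1/4$-nets. For a symmetric matrix the same holds for the absolute quadratic form (Vershynin, 2018, Chapter 4). There are at most $e^{L(m)}$ subsets of $\{1,\dots,N\}$ of size $m$.

\medskip\noindent\textbf{(I3)} Sort the entries of $\alpha$ by decreasing magnitude and cut them into blocks $\alpha_{[1]},\alpha_{[2]},\dots$ of size $m$. Then $\sum_j\|\alpha_{[j]}\|\le\|\alpha\|+\|\alpha\|_1/\sqrt m$, because $\|\alpha_{[j+1]}\|\le\|\alpha_{[j]}\|_1/\sqrt m$. This device is used by Cand\`es and Tao (2007).

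\medskip\noindent\textbf{(I4)} If $g\sim N(0,\Omega)$ and $f$ is Lipschitz, then $\mathrm{var}f(g)\le\|\Omega\|\,E\|\nabla f(g)\|^2$. If $f$ is 1-Lipschitz, then $\Pr\{f(g)\le Ef(g)-x\}\le\exp\{-x^2/(2\|\Omega\|)\}$ for $x>0$ (Boucheron, Lugosi and Massart, 2013, Theorems 3.20 and 5.6).

\end{document}
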